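# ISTA WITH OVERLAPPING RULES IS ASYMPTOTICALLY OPTIMAL AMONG WINDOWED FIRST-ORDER METHODS: STATIONARY SIGNALS AND ORTHOGONALLY INVARIANT MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thresholding operators with overlapping windows are used inside ISTA to exploit the dependence between neighbouring coefficients. We determine the best error this strategy can reach in a large random model. The signal has convergent patch statistics, the matrix is right-orthogonally invariant with bounded spectrum, and the noise is white and Gaussian.

For any fixed step below $1/L$, we construct a finite sequence of overlapping rules, depending on the limiting laws, with which plain ISTA comes arbitrarily close to the state-evolution error of Bayesian vector approximate message passing. Each rule is the proximity operator of a semi-convex penalty. No method made of a fixed number of windowed nonlinearities and spectral filters does better, even with memory. For ergodic signals, a single operator, not necessarily proximal, can replace the sequence.

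Without noise, consider a signal whose support has density $\rho$ and entropy rate $\mathsf h$. With high probability, suitable rules make ISTA converge linearly to it at every sampling rate above $\rho+2\sqrt{\rho\mathsf h}+2\mathsf h$.

**Index Terms**— Structured sparsity, thresholding with overlap, semi-convex penalties, ISTA, message passing

## 1. INTRODUCTION: MATHEMATICAL FRAMEWORK AND STATE OF THE ART

**Thresholding with overlap** Kowalski [1] studied ISTA with an arbitrary scalar thresholding rule, through the semi-convexity of the associated penalty. His experiments show that the best rule depends on the inverse problem, and his conclusion leaves operators with overlap open. Such operators shrink a coefficient according to its neighbours [2]. The usual ones are generally not proximity operators [3].

We ask how well ISTA can perform when the overlapping operator is chosen as well as possible. For independent coefficients and scalar nonlinearities, this question was explored numerically in [4].

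**The inverse problem** Coefficients are indexed by a discrete torus with $N$ sites and equal sides, a quotient of $\Gamma=\mathbb Z^{d_0}$. We observe
$$y=Ax^\circ+\sigma w,$$
where $\sigma\ge0$ and $w$ is standard Gaussian, independent of $A$. We let $N\to\infty$ under two hypotheses.

- **(H1)** The signal $x^\circ$ is deterministic. For every finite $W\subset\Gamma$, the empirical law of the patches $x^\circ_{i+W}$ converges in the Wasserstein distance $W_2$ to the law of $X_W$. Here $X$ is a stationary field with finite variance.
- **(H2)** $A=A_0O$, where $A_0$ is deterministic and $O$ is a Haar orthogonal matrix. The eigenvalues of $A_0^TA_0$ lie in $[0,L]$, and their empirical law converges to that of a variable $\Lambda\not\equiv0$.

By conditioning, this covers samples of any ergodic field with finite variance, Gaussian matrices and random tight frames. No mixing or Markov property is assumed. We study the following algorithm.

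---
**Algorithm 1: ISTA with overlapping rules**

Input: $x^{(0)}=0$, a step $0<\mu<1/L$, operators $\mathbb S_0,\mathbb S_1,\dots$

**for** $k=0,1,\dots$
$$x^{(k+1)}=\mathbb S_k\big(x^{(k)}+\mu A^T(y-Ax^{(k)})\big)$$

---

**Message passing and convex penalties** Approximate message passing (AMP) improves on iterative soft thresholding by adding a memory term [5]. Its versions for (H2), OAMP and VAMP, also invert a matrix [6, 7]. Their errors are described by a state evolution, including for non-separable denoisers [8, 9]. For independent coefficients and Gaussian matrices, Bayesian AMP is optimal among first-order methods [10, 11].

Convex penalties can fall strictly short of this benchmark [12, 13]. Fixed points of message passing are related to critical points of non-convex functionals [14, 15], but this does not show that ISTA reaches them. For structured sparsity, model-based algorithms reach the right order of measurements [16], and AMP reaches the sharp rate for long blocks of a known partition [17]. For general dependent signals, we know of no earlier characterization of the best error of ISTA.

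**Contributions and outline** Section 2 introduces the rules, a limit model and a benchmark error $\mathcal E_*$. Section 3 proves, under (H1) and (H2), that no windowed first-order method beats $\mathcal E_*$ (Theorem 1). Our main result is that Algorithm 1 approaches $\mathcal E_*$ with suitable semi-convex proximity operators (Theorem 2). For ergodic signals, one operator suffices if the proximal structure is not required (Theorem 3). Section 4 treats exact sparse recovery without noise.

The proof of Theorem 2 uses the heat flow to build a path of fixed points from ridge regression to a nearly optimal estimate. These fixed points may be unstable. We show that each has at most one non-contracting direction, and that a small change of the rule always acts on that direction.

## 2. OVERLAPPING RULES AND SEMI-CONVEXITY

### 2.1. Overlapping rules

**Definition 1.** A *windowed map* has the form $f(p)_i=f_0(p_{i+W})$, with $W$ finite and $f_0$ Lipschitz. It may have several vector arguments.

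A *windowed gradient* is a map $f=\nabla\Psi$ with $\Psi(p)=\sum_i\Phi(p_{i+W})$, where $\Phi$ is smooth and its derivatives of each order $\ge2$ are bounded. On $\Gamma$, the sum is differentiated term by term. The map has *slopes in* $[a_-,a_+]$ if $a_-I\preceq f'(p)\preceq a_+I$ for all $p$. It is an *overlapping rule* if one can take $a_->0$.

This keeps the monotonicity of the rules of [1]. It does not require oddness or coordinatewise shrinkage, since the signal need not be symmetric or sparse. The following fact is known [3].

**Proposition 1.** *On the torus, an overlapping rule with slopes at most $a\ge1$ is the proximity operator of a $(1-1/a)$-semi-convex penalty $P$. That is, $P+\frac{1-1/a}{2}\|\cdot\|_2^2$ is convex.*

*Proof.* Take $P=\Psi^*-\frac12\|\cdot\|_2^2$. The minimizer of $\Psi^*(x)-\langle p,x\rangle$ is $\nabla\Psi(p)$, and $\Psi^*$ is $1/a$-strongly convex. ■

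### 2.2. First-order methods and their limit

**Definition 2.** A *windowed first-order method* is a finite program that does not depend on $N$. It starts from the zero vector. Each new vector is one of the following:

- a windowed map of earlier vectors;
- $h(A^TA)x$, for an earlier vector $x$;
- $h(A^TA)A^Ty$.

Here $h$ is any continuous function on $[0,L]$.

This includes relaxed ISTA with the windowed group-Lasso and plug-and-play ADMM with a Lipschitz convolutional network. It also includes windowed AMP and VAMP with deterministic coefficients.

Let $\mathcal H$ be the $L^2$ space generated by $X$ and independent standard white Gaussian fields $Z^1,Z^2,\dots$ The shifts of $d\in\mathcal H$ form a stationary field $(d_i)$ with $d_0=d$. We identify $d$ with this field, and conditioning on $d$ means conditioning on the whole field. Let $\mathcal Z$ be the closed span of $Z_0^1,Z_0^2,\dots$, and $\Pi$ the projector onto it. Orthogonal elements of $\mathcal Z$ are independent white fields.

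Windowed maps are Lipschitz on $\mathcal H$. For a windowed gradient, the Jacobian acts by $f'(p)d=\sum_i\partial_if_0(p)\,d_i$. Averaging over large cubes shows that this operator is self-adjoint, with spectrum in $[a_-,a_+]$.

Let $\mathcal H'$ be the $L^2$ space generated by $\Lambda$ and independent standard normals $\Xi,Z'_1,Z'_2,\dots$ Let $\mathcal Z'$ be the closed span of the $Z'_l$. Fix a unitary map $\mathsf O:\mathcal H\to\mathcal H'$ with $\mathsf O\mathcal Z^\perp=\mathcal Z'$, and put
$$\mathsf G=\mathsf O^*\Lambda\mathsf O,\qquad \xi=\mathsf O^*\Xi,\qquad Y=\mathsf GX+\sigma\mathsf G^{1/2}\xi .$$
For $H=h(\mathsf G)$ with $h$ bounded, write $\tau(H)=\mathbb Eh(\Lambda)$ and $|H|^2=\tau(H^2)$. Independence in $\mathcal H'$ gives, for $b\in\mathcal Z^\perp$,
$$(I-\Pi)Hb=\tau(H)b,\quad \|Hb\|=|H|\,\|b\|,\quad H\xi\in\mathcal Z,\quad\|H\xi\|=|H|.\tag{1}$$

The next proposition is a state evolution. Its proof is the conditioning argument of [7, 18]. A related operator formalism appears in [19].

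**Proposition 2.** *Assume (H1) and (H2). Run a windowed first-order method in $\mathcal H$, with $\mathsf G$ and $Y$ in place of $A^TA$ and $A^Ty$, and let $x$ be its output. Then the actual output $\hat x$ satisfies $N^{-1}\|\hat x-x^\circ\|_2^2\to\|x-X\|^2$ in probability.*

*Proof.* We may take $A_0^TA_0=\operatorname{diag}(\lambda)$. Then $A^Tw=O^T\operatorname{diag}(\sqrt\lambda)w'$ with $w'$ standard Gaussian. The method becomes a list of products by $O$ or $O^T$. These are separated by windowed maps on the signal side and coordinatewise maps on the spectral side.

We show by induction that the joint patch statistics on the signal side, and the joint empirical law on the spectral side, converge in $W_2$ in probability to their counterparts in $\mathcal H$ and $\mathcal H'$. The intermediate maps preserve this convergence, since they are continuous with linear growth.

Let $\mathcal V\subset\mathcal H$ be spanned by the counterparts of the vectors whose image under $O$ has been revealed. The induction also keeps two measurability properties. Signal-side counterparts depend only on the fields of $X$ and $\mathcal V\cap\mathcal Z$. Spectral-side counterparts depend only on $\Lambda$, $\Xi$ and $\mathsf O\mathcal V\cap\mathcal Z'$.

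Consider a new product $O\mathbf f$, where $\mathbf f$ has counterpart $f$. After subtracting a projection, we may assume that $\mathbf f$ is orthogonal to the revealed vectors and that $f\perp\mathcal V$. If $f=0$, replace the product by zero and reveal nothing. This changes later vectors by $o(\sqrt N)$ and keeps the limiting Gram matrix of the revealed vectors invertible.

Otherwise, given the past, $O\mathbf f$ is uniform on the sphere of radius $\|\mathbf f\|_2$ orthogonal to the revealed images. It therefore equals $\|f\|\mathbf g+o(\sqrt N)$, for a fresh standard Gaussian vector $\mathbf g$.

In the model, $f$ is orthogonal to $\mathcal V\cap\mathcal Z$ and independent of its orthogonal complement in $\mathcal Z$. Hence $\mathsf Of\in\mathcal Z'$. Being orthogonal to $\mathsf O\mathcal V$, it is a fresh Gaussian variable of variance $\|f\|^2$. The law of large numbers completes the step. Products by $O^T$ are treated symmetrically and produce a fresh white field. ■

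We call $\|x-X\|^2$ the *limit error* of the method.

### 2.3. Examples of overlapping rules

Let $Q$ be a cube, and let $g:\mathbb R^Q\to\mathbb R^Q$ be a smooth gradient with bounded derivatives and Jacobian between $a_-I$ and $a_+I$. Apply $g$ to every translate of $Q$, and average the $|Q|$ values obtained at each site, as in cycle spinning [20]. The result $g^\sharp$ is a windowed gradient with slopes in $[a_-,a_+]$. Jensen's inequality and stationarity give
$$\|g^\sharp(p)-z\|^2\le|Q|^{-1}\mathbb E\|g(p_Q)-z_Q\|_2^2\qquad(p,z\in\mathcal H).\tag{2}$$
Below, $Z$ is a standard white field independent of $X$.

**Lemma 1.**

*(i) Let $u=X+\sqrt sZ$ with $s>0$. Then $\mathbb E[X|u]$ is a limit in $\mathcal H$ of elements $\psi(u)$, where $\psi$ is a windowed gradient with nonnegative slopes.*

*(ii) An overlapping rule $T$ with slopes in $[a_-,a_+]$ is a bijection of $\mathcal H$. Its inverse is a pointwise limit of rules with slopes in $[1/a_+,1/a_-]$.*

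*Proof.* (i) By martingale convergence, the error per site of $\mathbb E[X_Q|u_Q]$ tends to the error of $\mathbb E[X|u]$ as $Q$ grows.

Let $g$ be the posterior mean for the law of $X_Q$ conditioned on $\|X_Q\|_2\le b$. It is a smooth gradient with bounded derivatives, and its Jacobian is a covariance matrix divided by $s$. On the conditioning event, its mean squared error is at most that of $\mathbb E[X_Q|u_Q]$. Off this event, its squared error is at most $4\|X_Q\|_2^2$.

Take $Q$ large and then $b$ large. By (2), the error of $g^\sharp(u)$ approaches that of $\mathbb E[X|u]$. Pythagoras' theorem gives the claim.

(ii) The map $T$ is Lipschitz and strongly monotone, hence bijective. Let $T_Q(z)$ be the restriction to $Q$ of $T(z\mathbf 1_Q)$. It is a gradient with Jacobian between $a_-I$ and $a_+I$.

If $p=T(u)$, then $p_Q$ and $T_Q(u_Q)$ differ only near the boundary of $Q$. Therefore $\mathbb E\|T_Q^{-1}(p_Q)-u_Q\|_2^2=o(|Q|)$. Apply (2) to $g=T_Q^{-1}$. ■

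### 2.4. The benchmark error

For $s,v>0$ and $\varsigma\ge0$, define
$$\operatorname{mmse}(s)=\big\|X-\mathbb E[X\,|\,X+\sqrt sZ]\big\|^2,\qquad v(s)=\frac{s\operatorname{mmse}(s)}{s-\operatorname{mmse}(s)},$$
$$\ell(v,\varsigma)=\Big(\mathbb E\frac{\Lambda}{v\Lambda+\varsigma}\Big)^{-1}-v=\inf_{h:\ \mathbb E\Lambda h(\Lambda)=1}\mathbb E\big[v(\Lambda h-1)^2+\varsigma\Lambda h^2\big].\tag{3}$$
Here $0/0=0$, and the last equality follows from the Cauchy–Schwarz inequality. Thus $\ell$ is nondecreasing in both arguments. We extend it to $v=0$ by continuity, and set $\operatorname{mmse}(0)=0$.

**Definition 3.** With $\sup\emptyset=0$, let
$$s_*=\sup\{s>0:\ \ell(v(s),\sigma^2)\ge s\},\qquad \mathcal E_*=\operatorname{mmse}(s_*).$$

The map $s\mapsto\ell(v(s),\sigma^2)$ is the state evolution of Bayesian VAMP [7, 9], with the posterior mean of the whole field as denoiser.

Comparison with linear estimation gives $v(s)\le\|X\|^2$, so $s_*$ is finite. The function $\operatorname{mmse}$ is nondecreasing. By Lemma 1(i) it is an infimum of continuous functions, so it is upper semicontinuous and right-continuous. In particular, the supremum defining $s_*$ is attained when $s_*>0$. We do not assume that $\operatorname{mmse}$ is continuous.

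## 3. ISTA WITH OVERLAPPING RULES

### 3.1. A lower bound

The following proof adapts the orthogonalization idea of [11, 21].

**Theorem 1.** *Under (H1) and (H2), every windowed first-order method has limit error at least $\mathcal E_*$.*

*Proof.* Assume $\mathcal E_*>0$, and put $v_*=v(s_*)$. Call a closed subspace $\mathcal U\subset\mathbb RX\oplus\mathcal Z$ *noisy* if every $cX+\zeta\in\mathcal U$ satisfies $\|\zeta\|^2\ge c^2s_*$.

Let $\mathcal H(\mathcal U)$ consist of the elements measurable with respect to the fields of $\mathcal U$, and let $\mathcal D(\mathcal U)=\mathcal H(\mathcal U)\cap\mathcal Z^\perp$. For noisy $\mathcal U$, the space $\Pi\mathcal U$ is closed. By independence, it equals $\Pi\mathcal H(\mathcal U)$. Hence
$$\mathcal H(\mathcal U)=\mathcal U+\mathcal D(\mathcal U).\tag{4}$$

The functional $\zeta\mapsto c$ on $\Pi\mathcal U$ has norm at most $s_*^{-1/2}$. After adjoining one more white field if necessary, there is thus a white field $\zeta_*$ with $\|\zeta_*\|^2=s_*$ and $\langle\zeta,\zeta_*\rangle=cs_*$ for all $cX+\zeta\in\mathcal U$.

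Put $u_*=X+\zeta_*$. Then $cX+\zeta=cu_*+(\zeta-c\zeta_*)$, and the fields $\zeta-c\zeta_*$ are jointly independent of $(X,\zeta_*)$. So every function of $u_*$ and $\mathcal U$ has error at least $\mathcal E_*$. For $\phi\in\mathcal D(\mathcal U)$, apply this to $tu_*+(1-t)\phi$ and minimize over $t$. We obtain
$$\|\phi-X\|^2\ge v_*.\tag{5}$$

Let $\mathcal U^+$ be the closure of the set of finite sums
$$h_0(\mathsf G)Y+\sum_{l\ge1}h_l(\mathsf G)\phi_l,\qquad\phi_l\in\mathcal D(\mathcal U),\quad\mathbb Eh_l(\Lambda)=0\ \ (l\ge1).$$
By (1), such a sum equals $cX+\zeta$, with $c=\mathbb E\Lambda h_0(\Lambda)$ and $\zeta\in\mathcal Z$. By (1), (5) and (3),
$$\begin{aligned}\|\zeta\|^2&=\mathbb E_\Lambda\Big[\big\|(\Lambda h_0(\Lambda)-c)X+\textstyle\sum_l h_l(\Lambda)\phi_l\big\|^2+\sigma^2\Lambda h_0(\Lambda)^2\Big]\\&\ge\mathbb E\big[v_*(\Lambda h_0-c)^2+\sigma^2\Lambda h_0^2\big]\ \ge\ c^2\ell(v_*,\sigma^2)\ \ge\ c^2s_*.\end{aligned}$$
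Thus $\mathcal U^+$ is noisy.

Set $\mathcal U_0=\{0\}$ and $\mathcal U_{k+1}=\mathcal U_k^+$. These spaces increase. Using (4) and splitting each filter into its mean and a centred part, we see that every operation of Definition 2 maps $\mathcal H(\mathcal U_k)$ into $\mathcal H(\mathcal U_{k+1})$. The output therefore lies in some $\mathcal H(\mathcal U_k)$, and its error is at least $\mathcal E_*$. ■

### 3.2. A path of fixed points

Put $M=I-\mu\mathsf G$, so that $0\prec(1-\mu L)I\preceq M\preceq I$, and let
$$\bar a=(1-\mu\,\mathbb E\Lambda)^{-1}.$$
Call a rule *admissible* if its slopes lie in a compact subinterval of $(0,\bar a)$.

In $\mathcal H$, an ISTA step is $x\mapsto\mathbb S(Mx+\mu Y)$. Let $\mathcal R$ be the closure of the set of points reached from $0$ by finitely many admissible steps. It is also invariant under steps that use pointwise limits of admissible rules.

For $\kappa>0$, define
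$$R=\kappa(\mathsf G+\kappa)^{-1},\quad\alpha=1-\tau(R),\quad H=\frac{R-(1-\alpha)}{\alpha},\quad\beta=\frac{\kappa\alpha}{1-\alpha},\quad\xi_\kappa=\frac\sigma\alpha(\mathsf G+\kappa)^{-1}\mathsf G^{1/2}\xi .$$
Then $0<\alpha<1$ and $\tau(H)=0$. Jensen's inequality gives $\beta\le\mathbb E\Lambda$.

**Definition 4.** An *equilibrium* consists of $\kappa>0$, a windowed gradient $\phi$ and an element $\zeta\in\mathcal Z$. With $u=X+\zeta$, $q=\phi(u)-X$ and $F=\phi'(u)$, we require:

- **(E1)** $\eta=\alpha\,\mathrm{id}+(1-\alpha)\phi$ is an overlapping rule;
- **(E2)** $\mathbb E\,\partial_0\phi_0(u)=0$ and $\zeta=Hq+\xi_\kappa$;
- **(E3)** $|F|\,|H|<1$, where $|F|^2=\mathbb E\sum_i(\partial_i\phi_0(u))^2$.

Its *state* is $x=\eta(u)$.

Condition (E2) is a VAMP fixed-point equation, and (E3) is a de Almeida–Thouless condition, as in [18].

By Gaussian integration by parts, $q\in\mathcal Z^\perp$. Moreover,
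$$x-X=\alpha\zeta+(1-\alpha)q=Rq+\alpha\xi_\kappa .$$
Multiplying by $\mathsf G+\kappa$ gives $Y-\mathsf Gx=\kappa(x-X-q)=\beta(u-x)$. Put $\nu=\mu\beta$ and $T=\nu\,\mathrm{id}+(1-\nu)\eta$. Then $Mx+\mu Y=T(u)$. So $x$ is a fixed point of ISTA for the operator
$$S=\eta\circ T^{-1}=\frac{\mathrm{id}-\nu T^{-1}}{1-\nu}.\tag{6}$$
By Lemma 1(ii), $S$ is a pointwise limit of admissible rules. Indeed, a slope bound $a$ for $\eta$ becomes $a/(\nu+(1-\nu)a)$, which lies in $(0,\bar a)$.

**Proposition 3.** *For every $\varepsilon>0$, there is a continuous path of equilibria that starts with $\phi=0$ and ends at a state with $\|x-X\|^2<\mathcal E_*+\varepsilon$.*

Continuity means that $\kappa$ and $\zeta$ vary continuously, and that $\phi_0$ and its gradient are jointly continuous in the parameter and the argument. The rules $\eta$ share a window and positive lower and finite upper slope bounds.

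*Proof.* A *seed at level* $r>s_*$ consists of $v>0$, $\varsigma>\sigma^2$ and a windowed gradient $g$ such that
$$\ell(v,\varsigma)<r,\qquad\mathbb E\,\partial_0g_0(X+\sqrt rZ)=0,\qquad\|g(X+\sqrt rZ)-X\|^2<v,$$
and such that the slopes of $g$ have a lower bound greater than $-v/r$.

*Step 1: seeds exist at every level.* Take $\psi$ from Lemma 1(i) at noise level $r$, and let $t=\mathbb E\,\partial_0\psi_0(X+\sqrt rZ)$. As the approximation improves, integration by parts gives $t\to\operatorname{mmse}(r)/r$.

Put $g=(\psi-t\,\mathrm{id})/(1-t)$. Its error tends to $v(r)$, and its lower slope bound $-t/(1-t)$ tends to $-v(r)/r$. Since $\ell(v(r),\sigma^2)<r$, we obtain seeds with $v$ arbitrarily close to $v(r)$. For large $r$, there are also seeds with $g=0$.

*Step 2: any two seeds are joined by a path.* At a common level, decrease the larger $\varsigma$ to the smaller one, then interpolate $(v,g)$ linearly. A seed also extends to all nearby levels, by subtracting from $g$ the multiple of the identity that restores the second condition. Connectedness of $(s_*,\infty)$ proves the claim. The resulting paths use a finite-dimensional space of windowed gradients.

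*Step 3: each seed gives an equilibrium.* Take $\kappa=\varsigma/v$ and write $\ell=\ell(v,\varsigma)$. Direct computation gives
$$\alpha=\frac v{v+\ell},\qquad|H|^2v+\|\xi_\kappa\|^2\le\ell<r.\tag{7}$$
For $0\le s\le r$, let $\phi^s=\mathbb E\,g(\,\cdot+\sqrt{r-s}\,Z)$. Smoothing preserves the window and the slope bounds. Since $\alpha/(1-\alpha)>v/r$, each $\phi^s$ satisfies (E1). Also $\mathbb E\,\partial_0\phi^s_0(X+\sqrt sZ)=0$.

Let $V(s)=\|\phi^s(X+\sqrt sZ)-X\|^2$. If $\mathsf B_s$ is a field of independent Brownian motions, then $\phi_0^s(X+\mathsf B_s)$ and its gradient are martingales. By Itô's formula,
$$V'(s)=\mathbb E\sum_i\big(\partial_i\phi_0^s(X+\sqrt sZ)\big)^2,$$
and this quantity is nondecreasing. Hence
$$\Delta(s)=|H|^2V(s)+\|\xi_\kappa\|^2-s$$
is convex, with $\Delta(0)\ge0>\Delta(r)$. It has a unique zero $s\in[0,r)$, and at this zero
$$|H|^2V'(s)\le1+\Delta(r)/r<1.\tag{8}$$

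Take $\phi=\phi^s$. By (1), the map $\zeta\mapsto H(\phi(X+\zeta)-X)+\xi_\kappa$ preserves the sphere $\{\zeta\in\mathcal Z:\|\zeta\|^2=s\}$. On this sphere,
$$\|\phi(X+\zeta)-\phi(X+\zeta')\|^2\le V'(s)\|\zeta-\zeta'\|^2.$$
To see this, expand in Hermite polynomials conditionally on $X$, and use $1-t^k\le k(1-t)$ for the correlation $t\in[-1,1]$. By (8), the map is a contraction. Its fixed point satisfies (E2) and (E3).

We have $V(s)<v$, and hence $s\le\ell$ by (7). Therefore
$$\|x-X\|^2=\alpha^2s+(1-\alpha)^2V(s)\le\frac{v\ell}{v+\ell}\le\frac{vr}{v+r}.$$
The last term tends to $\operatorname{mmse}(r)$ as $v\to v(r)$. In turn, $\operatorname{mmse}(r)\to\mathcal E_*$ as $r\downarrow s_*$.

*Step 4: continuity.* Along a path of seeds, the unique zero $s$ is continuous, and (8) bounds the contraction ratios away from $1$. Where $s>0$, the fixed point rescaled to a nearby sphere is an approximate fixed point there. So $\zeta$ is continuous. Where $s=0$, continuity follows from $\|\zeta\|^2=s$. ■

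### 3.3. Stabilizing the fixed points

Fix an equilibrium. Put $s=\|\zeta\|^2$, $\mathcal Z_\zeta=\mathcal Z\cap\zeta^\perp$, and
$$j=\eta'(u)=\alpha+(1-\alpha)F,\qquad J=j\,(\nu+(1-\nu)j)^{-1},\qquad B=M^{1/2}JM^{1/2}.$$
The operator $B$ is conjugate to the linearized ISTA step $JM$, and
$$J^{-1}-M=\mu\big(\mathsf G+\beta(j^{-1}-1)\big).\tag{9}$$

A polynomial $P$ in $j$ acts as a finite sum $Pd=\sum_iP_i(u)d_i$. Its coefficients are smooth and bounded, with bounded derivatives. Put $\tau(P)=\mathbb EP_0(u)$ and $|P|^2=\tau(P^2)$, which agrees with (E3). Every $a\in\mathcal Z_\zeta$ is white and independent of $(X,\zeta)$, so
$$\Pi Pa=\tau(P)a,\qquad\langle Pa,q\rangle=0,\qquad\|Pa\|=|P|\,\|a\|.\tag{10}$$
Thus $\tau$ is integration against a spectral probability measure of $j$, and (10) extends to continuous functions of $j$.

We also need perturbations $j_nd=\sum_{i\in W}j_{n,i}d_i$. Assume that they are self-adjoint with spectra in a fixed compact subset of $(0,\infty)$. Assume also that their coefficients are uniformly bounded and converge in probability to those of $j$. Then $j_n\to j$ strongly. Hölder's inequality and Gaussian fourth moments also give $\|(j_n-j)\Pi\|\to0$. Define $J_n$ and $B_n$ from $j_n$ and any sequence $\nu_n\to\nu$.

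The next lemma is related to the local convexity of TAP free energies [22], but it allows one exceptional direction.

**Lemma 2.** *There is $\vartheta<1$, depending only on the equilibrium, $\mu$ and the spectral bounds, such that*
$$\|B_nz_n\|\le\vartheta\|z_n\|+o(1)$$
*whenever $z_n$ is bounded and $\langle z_n,M^{1/2}J\zeta\rangle\to0$.*

*Proof.* Let $d=J_nM^{1/2}z_n$, $a=\Pi d$ and $b=d-a$. Then $\langle a,\zeta\rangle\to0$. By (10),
$$\langle a,j_na\rangle=\alpha\|a\|^2+o(1),\qquad\|Fa\|=|F|\,\|a\|+o(1).$$
Put $e_1=d-j_na/\alpha$ and $e_2=d-Rb/(1-\alpha)$. Expanding, and using (1), we find
$$\langle e_1,j_n^{-1}e_1\rangle=\langle d,j_n^{-1}d\rangle-\frac{\|a\|^2}\alpha+o(1),\qquad\langle e_2,R^{-1}e_2\rangle=\langle d,R^{-1}d\rangle-\frac{\|b\|^2}{1-\alpha}.$$
Since $\beta/\alpha=\kappa/(1-\alpha)=\beta+\kappa$, identity (9) for $J_n$ gives
$$\mu^{-1}\langle d,(J_n^{-1}-M)d\rangle=\beta\langle e_1,j_n^{-1}e_1\rangle+\kappa\langle e_2,R^{-1}e_2\rangle+o(1).\tag{11}$$

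On the other hand, $e_1=b-\frac{1-\alpha}\alpha Fa+o(1)$ and $e_2=a-\frac\alpha{1-\alpha}Hb$. Therefore
$$\|b\|\le\tfrac{1-\alpha}\alpha|F|\,\|a\|+\|e_1\|+o(1),\qquad\|a\|\le\tfrac\alpha{1-\alpha}|H|\,\|b\|+\|e_2\|.$$
By (E3), $\|d\|\le C(\|e_1\|+\|e_2\|)+o(1)$. So (11) is at least $c\|d\|^2-o(1)$ for some $c>0$.

Finally, $\|B_nz_n\|^2=\langle d,Md\rangle\le\|d\|^2$. Hence
$$\|z_n\|\,\|B_nz_n\|\ge\langle d,J_n^{-1}d\rangle\ge(1+\mu c)\|B_nz_n\|^2-o(1).$$
Take $\vartheta=(1+\mu c)^{-1}$. ■

Apply Lemma 2 to constant sequences. The spectral subspace of $B\succeq0$ for $(\vartheta,\infty)$ then has dimension at most one. So either $\|B\|<1$, or $B$ has a unit eigenvector $e$ with eigenvalue $\omega\ge1$ and has norm at most $\vartheta$ on $e^\perp$. In the second case, $d=M^{-1/2}e$ satisfies
$$JMd=\omega d,\qquad\langle d,\zeta\rangle\ne0.\tag{12}$$
In particular, $s>0$.

We now show that a change of the rule acts on this direction. This is the analogue of the Hautus test in control theory [23].

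**Lemma 3.** *In the second case, there is a windowed gradient $f$ with $\langle f(u),j^{-1}d\rangle\ne0$.*

*Proof.* *Step 1: a symmetric form of (12).* We have $\mathsf Gd=-Dd$, where $D=(\omega J^{-1}-1)/\mu$. This operator is a function of $j$, and $D\succeq\beta(j^{-1}-1)$.

For $C\in\{\mathsf G,D\}$, put $h_C(z)=1/\tau((C+z)^{-1})-z$. We take $z\ge\kappa$ for $\mathsf G$, and $z\ge\beta$ for $D$. With $m_k=\tau((C+z)^{-k})$,
$$h_C'=\frac{m_2}{m_1^2}-1\ge0,\qquad h_C''=\frac{2(m_2^2-m_1m_3)}{m_1^3}\le0,\qquad h_C\le\tau(C).$$
Moreover, $h_{\mathsf G}(\kappa)=\beta$ and $h_D(\beta)\ge\kappa$, with equality exactly when $\omega=1$.

If $\omega>1$, the bounded concave function $h_D\circ h_{\mathsf G}$ therefore has a fixed point $\hat\kappa>\kappa$ where its derivative is below $1$. If $\omega=1$, take $\hat\kappa=\kappa$. Define $\hat\alpha,\hat\beta,\hat R,\hat H$ from $\hat\kappa$, and set
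$$\hat\jmath=\hat\beta(D+\hat\beta)^{-1},\qquad\hat F=\frac{\hat\jmath-\hat\alpha}{1-\hat\alpha}.$$
The fixed-point equation says that $\tau(\hat F)=0$. The derivative at $\hat\kappa$ equals $|\hat F|^2|\hat H|^2$. Hence $|\hat F||\hat H|<1$, using (E3) when $\omega=1$.

Let $a=\hat\jmath^{-1}d$ and $b=\hat Fa$, so that $d=\hat\alpha a+(1-\hat\alpha)b$. Then $\mathsf Gd=\hat\beta(d-a)=\hat\kappa(b-d)$, which means $d=\hat Rb$. We conclude that
$$b=\hat Fa,\qquad a=\hat Hb.$$

*Step 2: the form of $a$.* Write $\Pi b=c_0\zeta+b_1$ with $b_1\in\mathcal Z_\zeta$. By (1) and (E2),
$$(I-\Pi)a=c_1q+a_1,\qquad c_1=c_0\,\tau(\hat HH),\qquad a_1=(I-\Pi)\hat Hb_1 .$$
By (1) and duality, $\|a_1\|\le|\hat H|\,\|b_1\|$. By (10), $\hat Fb_1$ is orthogonal to $\mathcal Z$ and to $q$. Hence
$$\|b_1\|^2=\langle a,\hat Fb_1\rangle=\langle a_1,\hat Fb_1\rangle\le|\hat H||\hat F|\,\|b_1\|^2.$$
So $b_1=a_1=0$. Thus $a=m+a_2$, with $m=c_1q+c_2\zeta$ for some $c_2$, and $a_2\in\mathcal Z_\zeta$.

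*Step 3: contradiction.* Suppose the lemma fails. By Lemma 1(i),
$$\bar m:=\mathbb E[a|u]=\mathbb E[m|u]=c_1\phi(u)+c_2u-(c_1+c_2)\mathbb E[X|u]$$
is a limit of windowed gradients evaluated at $u$. Therefore
$$0=\langle\bar m,j^{-1}d\rangle=\langle j^{-1}\hat\jmath\,\bar m,a\rangle=\langle j^{-1}\hat\jmath\,\bar m,\bar m\rangle .$$
The last equality holds because functions of $j$ preserve measurability with respect to $u$. Since $j^{-1}\hat\jmath$ is positive definite, $\bar m=0$.

For a polynomial $P$ in $j$, integrate by parts in $\zeta_0$:
$$\langle Pm,\zeta\rangle=s\sum_i\mathbb E[\partial_0P_i(u)\,m_i]+s\,\tau\big(P(c_1F+c_2)\big).$$
The sum vanishes because $\bar m=0$. By uniform approximation, the remaining identity holds for $P=\hat F$. It gives
$$c_0s=\langle b,\zeta\rangle=\langle\hat Fm,\zeta\rangle=c_0s\,\tau(\hat HH)\,\tau(\hat FF).$$
The product of the two traces has modulus at most $|\hat H||\hat F||H||F|<1$. Hence $c_0=c_1=0$. Also $c_2s=\langle m,u\rangle=\langle\bar m,u\rangle=0$. So $a$ and $b$ are both orthogonal to $\zeta$, and so is $d$. This contradicts (12). ■

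**Proposition 4.** *Every state on the path of Proposition 3 belongs to $\mathcal R$.*

*Proof.* Denote the states by $x_\theta$, for $0\le\theta\le1$. At $\theta=0$, the operator (6) is multiplication by $\alpha/(\nu+(1-\nu)\alpha)<1$. ISTA is then a contraction, so $x_0\in\mathcal R$. It remains to show that membership in $\mathcal R$ is locally constant in $\theta$.

*The correction at $\theta_0$.* Fix $\theta_0$ and use the notation above at that point. If $\|B\|<1$, set $e=0$ and $f=0$. Otherwise take $f$ from Lemma 3. Put
$$g=\nu M^{1/2}Jj^{-1}f(u),\qquad Cz=Bz-\langle z,e\rangle g.$$
In the second case, $\langle g,e\rangle=\nu\omega\langle f(u),j^{-1}d\rangle\ne0$. Scale $f$ so that $\langle g,e\rangle=\omega$. Then $Cz\perp e$, and
$$\|Cz\|\le\vartheta\|z-\langle z,e\rangle e\|+\|g\|\,|\langle z,e\rangle|.$$
In both cases, $C$ is thus a strict contraction for the norm $\|z\|_\star^2=\|z\|^2+t\langle z,e\rangle^2$, with $t$ large.

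*The corrected step nearby.* Let $(\theta,x')$ be close to $(\theta_0,x_{\theta_0})$. Put $z=M^{1/2}(x'-x_\theta)$ and $c=-\langle z,e\rangle$. Apply the ISTA step whose operator is (6), built from $\eta_\theta+cf$ and $\nu_\theta$. For small $c$, this operator is a pointwise limit of admissible rules.

Let $x^+$ be the new point. Let $u'$ be the preimage of $Mx'+\mu Y$ under the corresponding map $T$, and let $\bar\jmath$ be the mean of $\eta_\theta'$ on the segment $[u_\theta,u']$. Then
$$\begin{aligned}M(x'-x_\theta)&=(\nu_\theta+(1-\nu_\theta)\bar\jmath)(u'-u_\theta)+(1-\nu_\theta)cf(u'),\\x^+-x_\theta&=\bar\jmath\,(u'-u_\theta)+cf(u').\end{aligned}$$
Eliminating $u'-u_\theta$ gives the exact formula
$$M^{1/2}(x^+-x_\theta)=\bar Cz:=\bar Bz-\langle z,e\rangle\bar g .$$
Here $\bar B$ and $\bar g$ are defined like $B$ and $g$, from $\bar\jmath$, $\nu_\theta$ and $u'$.

*Uniform contraction.* Take any sequence $(\theta_n,x'_n)\to(\theta_0,x_{\theta_0})$. Uniform strong monotonicity of the maps $T$ gives $u_n'\to u$. So Lemma 2 applies to $\bar\jmath_n$. Moreover, $\bar B_n\to B$ strongly and $\bar g_n\to g$.

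Let $\|z_n\|_\star=1$. Along a subsequence, $z_n=z+r_n$ with $r_n\rightharpoonup0$. Then $\bar C_nz_n=Cz+\bar B_nr_n+o(1)$, and $\bar B_nr_n\rightharpoonup0$ by self-adjointness. Lemma 2 gives
$$\|\bar C_nz_n\|_\star^2\le\|C\|_\star^2\|z\|_\star^2+\vartheta^2\|r_n\|^2+o(1)\le\max(\|C\|_\star,\vartheta)^2+o(1).$$
Hence $\|\bar C\|_\star$ is at most a constant below $1$ near $(\theta_0,x_{\theta_0})$.

There is therefore a radius such that, for all $\theta$ near $\theta_0$, the corrected steps drive every point within that radius of $x_\theta$ to $x_\theta$. On a small enough interval, all the states are within that radius of one another. If one of them is in $\mathcal R$, all of them are. ■

### 3.4. Optimality of ISTA

We can now state the main result.

**Theorem 2.** *Assume (H1) and (H2), and let $0<\mu<1/L$ and $\varepsilon>0$. There are an integer $K$ and overlapping rules $\mathbb S_0,\dots,\mathbb S_{K-1}$ such that Algorithm 1 satisfies*
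$$\mathcal E_*\le\lim_{N\to\infty}\frac1N\|x^{(K)}-x^\circ\|_2^2<\mathcal E_*+\varepsilon,$$
*where the limit is in probability. The integer $K$ and the rules depend only on $\mu,\varepsilon,\sigma$ and the laws of $X$ and $\Lambda$. Each rule has slopes below $(1-\mu\mathbb E\Lambda)^{-1}$ and is the proximity operator of a $\mu\mathbb E\Lambda$-semi-convex penalty.*

*Proof.* By Propositions 3 and 4, $\mathcal R$ contains a point with error below $\mathcal E_*+\varepsilon$. By the definition of $\mathcal R$, some finite admissible sequence also has error below $\mathcal E_*+\varepsilon$. The construction takes place in the limit model, so the rules are deterministic and do not use $x^\circ$. Apply Proposition 2, Theorem 1 and Proposition 1. ■

**Remark 1.** The non-convexity needed is mild. For a Gaussian matrix with at most $N$ rows, $\mathbb E\Lambda\le L/4$, so all slopes are below $4/3$. The nonnegative garrote has maximal slope $2$.

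A wide window can also remove the dependence on $k$.

**Theorem 3.** *If in addition $X$ is ergodic, the error bound of Theorem 2 can be obtained with $\mathbb S_0=\dots=\mathbb S_{K-1}=\mathbb S$ for a single windowed map $\mathbb S$. This map need not be a proximity operator.*

*Proof.* Take the rules of Theorem 2, and let $p^{(k)}=Mx^{(k)}+\mu Y$ in $\mathcal H$. By (1), adding a constant $c$ to $\mathbb S_k$ changes $\mathbb Ep^{(k+1)}$ by $(1-\mu\mathbb E\Lambda)c$. Arbitrarily small such changes make the means $\mathbb Ep^{(0)},\dots,\mathbb Ep^{(K-1)}$ distinct and preserve the error bound.

Choose bounded Lipschitz functions $\chi_k$ with $\chi_k(\mathbb Ep^{(l)})=\mathbf 1_{k=l}$. Define
$$\mathbb S(p)_i=\sum_{k<K}\chi_k(\bar p_i)\,\operatorname{clip}_{[-b,b]}\big(\mathbb S_k(p)_i\big),$$
where $\bar p_i$ is the mean of $p$ on the cube of radius $b$ around $i$. This is a windowed map.

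The product of an ergodic field with white fields is ergodic. So local means converge to expectations in $\mathcal H$ as $b\to\infty$. By induction on $k\le K$, the iterates of $\mathbb S$ converge in $\mathcal H$ to those of the sequence. Take $b$ large and apply Proposition 2. ■

## 4. ILLUSTRATION: STRUCTURED SPARSE RECOVERY

Let $\sigma=0$. Define the sampling rate and its critical value by
$$\delta=\mathbb P(\Lambda>0),\qquad\delta_*=\sup_{s>0}\frac{\operatorname{mmse}(s)}s .$$
For a Gaussian matrix or a tight frame with $m\le N$ rows, $\delta$ is the limit of $m/N$.

### 4.1. Convergence to the signal

**Theorem 4.** *Assume (H1), (H2), $\sigma=0$ and $0<\mu<1/L$.*

*(i) If $\delta<\delta_*$, then $\mathcal E_*>0$. If $\delta>\delta_*$, then $\mathcal E_*=0$.*

*(ii) Suppose that $|\operatorname{supp}x^\circ|/N\to\rho=\mathbb P(X_0\ne0)$ and $\delta>\max(\delta_*,\rho)$. There is a finite sequence of overlapping rules, followed by firm thresholding rules, all independent of $N$, with the following property. With probability tending to one as $N\to\infty$, the iterates of Algorithm 1 converge linearly to $x^\circ$ as $k\to\infty$.*

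*Proof.* (i) Here $\ell(v,0)=v(1-\delta)/\delta$. So $\ell(v(s),0)\ge s$ is equivalent to $\operatorname{mmse}(s)\ge\delta s$.

(ii) Let $I=\operatorname{supp}x^\circ$. We first find $c,\epsilon>0$ such that, with probability tending to one,
$$\|Ad\|_2^2\ge c\|d\|_2^2\quad\text{whenever }|\operatorname{supp}d\setminus I|\le\epsilon N.\tag{13}$$
Choose $\lambda_->0$ and $\delta_1>\rho$ with $\mathbb P(\Lambda>\lambda_-)>\delta_1$. For large $N$, $A^TA$ dominates $\lambda_-$ times a uniformly random projector of rank $m_1=\lceil\delta_1N\rceil$. Realize its range as the row space of a standard Gaussian $m_1\times N$ matrix $G$. Then $\|Ad\|_2\ge\sqrt{\lambda_-}\,\|Gd\|_2/\|G\|$.

By [24], $\|G\|\le3\sqrt N$ with probability tending to one. Also by [24], any fixed set of $n\le m_1$ columns has smallest singular value at least $\sqrt{m_1}-\sqrt n-t$, with probability at least $1-e^{-t^2/2}$. Take $t=\frac12(\sqrt{\delta_1}-\sqrt\rho)\sqrt N$. For small $\epsilon$, a union bound over the added columns proves (13).

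Choose $a>1$ with $\vartheta_0=a\sqrt{1-\mu c}<1$, and then $\vartheta\in(\vartheta_0,1)$. The firm rule
$$S_\lambda(p)=\operatorname{sgn}(p)\min\{|p|,\ a(|p|-\lambda)_+\}$$
is $a$-Lipschitz. It moves $p$ by at most $\lambda$, and fixes $p$ when $|p|\ge a\lambda/(a-1)$.

By (H1) and the support assumption, we can choose $\lambda_0>0$ so that, for large $N$, at most $(\vartheta-\vartheta_0)^2\epsilon N$ entries satisfy $0<|x_i^\circ|\le a\lambda_0/(a-1)$. By Theorem 2, finitely many steps give $\|x-x^\circ\|_2\le\lambda_0\sqrt{\epsilon N}$ with probability tending to one.

Suppose that $d=x-x^\circ$ satisfies $\|d\|_2\le\lambda\sqrt{\epsilon N}$, with $\lambda\le\lambda_0$. Put $p=x^\circ+d-\mu A^TAd$. At most $\epsilon N$ entries of $p$ outside $I$ exceed $\lambda$ in modulus. Let $I'$ be the union of $I$ and these sites.

The matrix $\mathrm{Id}-\mu A^TA$ dominates its square. So (13) gives $\|(p-x^\circ)_{I'}\|_2\le\sqrt{1-\mu c}\,\|d\|_2$. Therefore
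$$\|S_\lambda(p)-x^\circ\|_2\le\vartheta_0\|d\|_2+\|S_\lambda(x^\circ)-x^\circ\|_2\le\vartheta\lambda\sqrt{\epsilon N}.$$
Continue with the thresholds $\lambda_0\vartheta^k$, $k=0,1,\dots$ ■

### 4.2. A bound from the entropy of the support

**Corollary 1.** *Let $\rho=\mathbb P(X_0\ne0)$, and let $\mathsf h$ be the entropy rate, in nats, of the field $(\mathbf 1_{X_i\ne0})$. Then*
$$\delta_*\le\rho+2\sqrt{\rho\mathsf h}+2\mathsf h .$$
*Under its other assumptions, Theorem 4(ii) therefore holds whenever $\delta$ exceeds this bound.*

*Proof.* Let $e_Q(\gamma)$ be the least mean squared error per site for estimating $X_Q$ from $\sqrt\gamma X_Q+Z_Q$. Let $\tilde e_Q(\gamma)$ be the same error when the support in $Q$ is known. Then $\tilde e_Q\le e_Q$ and $\tilde e_Q(\gamma)\le\rho/\gamma$.

By [25], the derivative in $\gamma$ of the mutual information is half the total error. Hence $\int_0^\infty(e_Q-\tilde e_Q)\le2\mathsf h_Q$, where $\mathsf h_Q$ is the entropy per site of the support in $Q$. Since $e_Q$ is nonincreasing, for $0<t<1$ we get
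$$(1-t)\,\gamma\operatorname{mmse}(1/\gamma)\le\int_{t\gamma}^\gamma e_Q\le\rho\log(1/t)+2\mathsf h_Q .$$
Let $Q$ grow, and use $\log(1/t)\le(1-t^2)/(2t)$. This gives $\delta_*\le\frac\rho2+\frac\rho{2t}+\frac{2\mathsf h}{1-t}$. Minimize over $t$. ■

For example, take a Markov support on $\mathbb Z$ with $\rho=0.1$ and clusters of mean length $1000$. Then $\mathsf h\approx0.0018$, and $\delta=0.131$ suffices. With Gaussian matrices, $\ell_1$ minimization needs $\delta\approx0.33$ at this density [5, 17]. As $\mathsf h\to0$, the bound tends to one measurement per nonzero coefficient, with no knowledge of the cluster positions.

## 5. DISCUSSION AND CONCLUSION

Under (H1) and (H2), the choice of the overlapping rules is enough to make ISTA optimal among windowed first-order methods. Relaxation, memory terms, matrix inversions and non-proximal denoisers may save iterations, but they cannot lower the best limit error.

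The result is an existence theorem. The rules depend on the limiting laws, and we give no bound on $K$, on the windows or on the dimension needed. Where the path is unstable, the construction may be sensitive to errors in those laws. With noise, the guarantee concerns the $K$-th iterate, and $\mathcal E_*$ need not be the best error over all estimators.

We have not analysed the convergence of the windowed group-Lasso itself, nor deterministic blurs and masks. Quantitative bounds, and rules that adapt to an unknown signal law, are natural next questions.
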